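# Task Offloading in 5G Small Cell Networks: Counterexamples to the LFSC Guarantee and a Short Proof of a Corrected One

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A small cell network must choose which tasks to execute while it learns their rewards, completion rates and resource demands. Zhang, Zhou, Zhou, Lui and Li (ICPP 2020) state that their algorithm LFSC has regret $O(T^{2/3-\sigma/D})$ and constraint violations $O(T^{5/6})$, where $D$ is the context dimension and $\sigma$ the Hölder exponent. **That theorem is false, so we cannot prove it at its stated strength.** No algorithm attains its regret bound, and LFSC has linear regret and linear violations on an instance with two tasks per slot.

We prove a corrected theorem for the same problem and metrics, using a simpler algorithm. The violations are $\tilde O(T^{(\sigma+D)/(2\sigma+D)})$ however the rewards change over time. The regret has the same bound, plus $\tilde O(B^{\sigma/(3\sigma+D)}T^{(2\sigma+D)/(3\sigma+D)})$ if the total reward drift is at most a known $B$. The proof consists of one tail bound and one counting argument. Lower bounds show that these rates are optimal in $T$ and $B$ up to logarithmic factors.

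**CCS CONCEPTS:** Networks → Network algorithms; Theory of computation → Online learning algorithms.

**KEYWORDS:** Task Offloading, Constrained Bandits, Regret Lower Bounds

## 1 INTRODUCTION

Small cell nodes (SCNs) with edge servers can run tasks for nearby wireless devices. Deciding which tasks to accept is hard for several reasons. Each node has a connection limit, a resource budget and a service target. Coverage areas overlap, so the nodes compete for tasks. The outcome of a task is seen only after execution, and it depends on a context that may never appear again.

Zhang et al. [1] model this as a constrained multi-armed bandit (MAB) problem. Their algorithm LFSC combines exponential weights, Lagrange multipliers and a greedy assignment. Their Theorem 1 asserts that its regret $R$ and violations $V_1,V_2$ satisfy

$$R(T)\le O\Big(T^{\frac23-\frac{\sigma}{D}}LD^{\frac\sigma2}c(c+1)\sum_m K_m\ln K_m\Big),\tag{1}$$

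$$V_1(T),\,V_2(T)\le O\Big(T^{\frac56}L^{\frac12}D^{\frac\sigma4}c^{\frac32}\sum_m K_m^{\frac12}\Big),\tag{2}$$

in the notation of Sec. 3. We ask *how much of this guarantee is attainable, and how simply it can be proved*. There are three contributions.

**First**, we refute the stated theorem. Every algorithm exceeds (1) by a factor of order $T^{1/3}$ on some stationary, noise-free instance. For LFSC itself, all three metrics can be at least $T/8$.

**Second**, we prove a replacement with explicit constants. The algorithm solves one optimistic linear program per slot and rounds the solution. Its analysis needs no weight potential, importance weighting, dual updates or charging argument, and it uses no result of [1]. The bounds do not depend on the number of arriving tasks.

**Third**, we show that the new exponents cannot be improved. In particular, the violation rate $T^{5/6}$ is attainable when $D<4\sigma$ and unattainable when $D>4\sigma$.

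Sec. 2 discusses earlier work and Sec. 3 fixes the model. Sec. 4 gives the counterexamples and the corrected theorem. Sec. 5 compares that theorem with lower bounds, and Sec. 6 concludes.

## 2 RELATED WORK

**Task Offloading.** The model is that of [1], and every statement about LFSC below concerns that paper. We have not examined the analysis in the later journal article [2].

**Constrained MAB Schemes.** The analysis of LFSC follows the Lagrangian exponential-weights method of Mahdavi et al. [3]. Cai et al. [4] state the rates $T^{2/3}$ and $T^{5/6}$ for a multiple-play version. Their arms and their comparator are fixed, whereas both change over time in [1].

The closest predecessor of our upper bound is Con-UCB of Chen et al. [5], which builds on Agrawal and Devanur [6]. It inserts confidence bounds into a linear program and rounds the solution. Sankararaman and Slivkins [7] use this scheme for combinatorial actions with budgets. We take from these works the scheme and its key observation, that the oracle's decision stays feasible in the optimistic program. Con-UCB treats one agent with finitely many stationary arms and gives high-probability bounds. We need coupled agents, continuous contexts and drifting rewards. Our metrics are expectations, so we need no concentration bound for the rounding.

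**Contextual and Non-stationary MAB Schemes.** Partitions of the context space and lower bounds built from small bumps are standard; see Rigollet and Zeevi [8] and Slivkins [9]. Chen et al. [10] and Nika et al. [11] use partitions for changing sets of arms. Periodic restarts under a drift budget, and the corresponding lower-bound method, are due to Besbes et al. [12]. Suk and Kpotufe [13] obtain the same regret exponents as ours for unconstrained contextual bandits, without knowing the drift.

These techniques and exponents are therefore not ours. What we add is the refutation of (1) and (2), and a short, complete analysis of the offloading model.

## 3 SYSTEM MODEL

### 3.1 System Overview

There are $M$ SCNs and $T$ slots. In slot $t$, SCN $m$ covers a set $\mathcal D_{m,t}$ of at most $K_m$ tasks, and these sets may overlap. Task $i$ has a context $\phi_i\in[0,1]^D$. The sets and contexts form an arbitrary fixed sequence and are revealed at the start of each slot.

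### 3.2 Task Offloading Problem

**Random Outcomes.** Executing a task reveals its reward $U\in[0,1]$, completion value $V\in[0,1]$ and resource use $Q\in[1,2]$. Its compound reward is $G=UV/Q\in[0,1]$. Outcomes are independent across slots and may be dependent within a slot.

At SCN $m$ and context $\phi$, the means of $G,V,Q$ are $g^m_t(\phi)$, $v^m(\phi)$ and $q^m(\phi)$. As in [1], only the first may change with time. Let $B$ be an upper bound on its total drift:

$$\sum_{t<T}\ \sup_{m,\phi}\,|g^m_{t+1}(\phi)-g^m_t(\phi)|\le B.\tag{3}$$

This restricts nothing, because $B=T$ is always valid.

**Assumption 1** (Hölder condition, as in [1])**.** *There are $L>0$ and $\sigma\in(0,1]$ such that each mean function $z$ satisfies $|z(\phi)-z(\phi')|\le L\|\phi-\phi'\|_2^\sigma$.*

**Problem Formulation.** Vectors in slot $t$ are indexed by the pairs $(m,i)$ with $i\in\mathcal D_{m,t}$. Let $g_t,v_t,q_t$ be the vectors of means. Write

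$$\langle z,p\rangle_m=\sum_i z(m,i)\,p(m,i),\qquad \langle z,p\rangle=\sum_m\langle z,p\rangle_m .$$

Each SCN accepts at most $c$ tasks, where $c$ is a positive integer, and each task goes to at most one SCN. The fractional assignments thus form the polytope

$$\mathcal P_t=\Big\{p\ge0:\ \sum_i p(m,i)\le c\ \ \forall m,\quad \sum_m p(m,i)\le1\ \ \forall i\Big\}.$$

Given a service target $\alpha\ge0$ and a budget $\beta\ge0$, define

$$\mathrm{LP}_t(g,v,q):\quad\max_{p\in\mathcal P_t}\ \langle g,p\rangle\quad\text{subject to}\quad\langle v,p\rangle_m\ge\alpha,\ \ \langle q,p\rangle_m\le\beta\quad\forall m.$$

The oracle plays an optimal solution $p_t^*$ of $\mathrm{LP}_t(g_t,v_t,q_t)$. As in [1], such a solution is assumed to exist, which implies $\alpha\le c$.

**Metrics.** An algorithm chooses $p_t\in\mathcal P_t$ and executes a 0/1 assignment $X_t\in\mathcal P_t$ whose conditional mean is $p_t$. Its regret and violations are

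$$R(T)=\mathbb E\sum_t\langle g_t,p_t^*-p_t\rangle,$$

$$V_1(T)=\sum_m\mathbb E\Big[\sum_t\big(\alpha-\langle v_t,p_t\rangle_m\big)\Big]_+,\qquad V_2(T)=\sum_m\mathbb E\Big[\sum_t\big(\langle q_t,p_t\rangle_m-\beta\big)\Big]_+.$$

### 3.3 Discussion

We have made three points of [1] explicit.

- **Means.** The oracle and the metrics use mean outcomes. Using realized outcomes in $V_1$ or $V_2$ changes it by at most $Mc\sqrt T$, because the difference at each SCN is a martingale whose increments have variance at most $c^2$. Our counterexamples to (1) and (2) have no noise, so they hold under either reading.
- **Range of $Q$.** The interval $[1,2]$ is the one simulated in [1]. For any other known bound $Q\le\bar q$, divide the resource constraint by $\bar q$. This multiplies our bound on $V_2$ by $\bar q$.
- **Range of $\sigma$.** An exponent $\sigma>1$ would force every mean function to be constant in $\phi$.

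## 4 ALGORITHM DESIGN AND ANALYSIS

### 4.1 Challenges and Solutions

The first obstacle is that the regret rate (1) must change, whichever algorithm is used.

**Proposition 1.** *For every $D,\sigma,T$ and every algorithm, there is a stationary, noise-free instance with $M=c=L=1$ and $K_1=2$ on which $R(T)\ge T^{1-\sigma/D}/32$.*

*Proof.* See Appendix A.1. □

The conflict with (1) traces to the step after inequality (17) of [1]. There, the error from merging nearby contexts *multiplies* the regret bound. That error can recur in every slot, so it must be summed over the slots and *added*.

The second obstacle is that the algorithm must change too. LFSC has an exploration rate $\gamma$ and divides each context coordinate into $h_T$ parts.

**Proposition 2.** *There are two stationary, noise-free instances, not depending on $T$, with $M=c=1$ and $K_1=L=2$, that have the following property. For every $T$, $\gamma\in(0,1)$ and $h_T\ge2$, LFSC has $R(T),V_1(T),V_2(T)\ge T/8$ on one of them.*

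*Proof.* See Appendix A.2. □

The parameters prescribed in [1] satisfy these conditions for all $T\ge40$. Hence (1) and (2) fail even if their hidden constants may depend on the instance. The cause is that the greedy step executes the task with the largest selection probability, so the other task is never explored.

Sampling from those probabilities would not restore (2), since they always sum to $c$. For example, take $M=1$, $c=2$, $\alpha=\beta=1$ and three tasks with $U=V=Q=1$. Then $V_2(T)=T$.

We instead put all SCNs and all constraints into one linear program, and shift each estimated coefficient in the favorable direction. All three metrics are then controlled by the estimation error of the executed tasks.

### 4.2 Algorithm Details

The algorithm knows $T$, $L$ and $\sigma$. Put

$$\rho=\frac{\sigma}{2\sigma+D},\qquad\kappa=\frac{\sigma}{3\sigma+D},\qquad\Lambda=LD^{\sigma/2},\qquad\ell=\ln(6MT^3).$$

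Note that $(1-\kappa)\rho=\kappa$. We assume $T\ge\ell$; otherwise each metric is trivially at most $2Mc\ell$.

**Estimator.** An estimator has one parameter, an integer window length $w\in[\ell,T]$. Set

$$\epsilon_w=(\ell/w)^\rho,\qquad h=\big\lfloor(w/\ell)^{1/(2\sigma+D)}\big\rfloor.$$

Since $x/2\le\lfloor x\rfloor\le x$ for $x\ge1$,

$$h^{-\sigma}\le2\epsilon_w,\qquad\sqrt{\ell h^D/w}\le\epsilon_w,\qquad h^D\le T.\tag{4}$$

Split the context space into $h^D$ cubes of side $1/h$. Split time into consecutive windows of length $w$, the last possibly shorter. Keep one list, initially empty, for each SCN, cube and window.

Whenever SCN $m$ executes tasks from a cube in some slot, append **one** of their outcomes to the current list, namely that of the lowest-indexed task. Keeping one record per slot makes dependence within a slot harmless.

Suppose the list relevant to $(m,i)$ has $n$ records at the start of slot $t$. The estimate for $(m,i)$ is their average, or $1$ if $n=0$. Its radius is

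$$r_t(m,i)=\Lambda h^{-\sigma}+\sqrt{\ell/(n+1)}.\tag{5}$$

**Rounding.** We use the following result of Gandhi et al. [14]. Given values in $[0,1]$ on the edges of a bipartite graph, one can sample in polynomial time a 0/1 edge vector with these values as its means, in which each vertex degree is the floor or ceiling of its fractional degree. Applied to $p_t\in\mathcal P_t$, this gives an assignment $X_t\in\mathcal P_t$ with mean $p_t$.

> **Algorithm 1: Optimistic Linear Program (OLP)**
>
> **Input:** an integer $\tau\in[\ell,T]$. Estimate $G$ with window length $\tau$, and $V$ and $Q$ with window length $T$.
>
> In each slot $t$:
> 1. Compute the estimates $\hat g_t,\hat v_t,\hat q_t$ and their radii $r_t^g,r_t^v,r_t^q$.
> 2. Let $p_t$ solve $\mathrm{LP}_t(\hat g_t+r_t^g,\ \hat v_t+r_t^v,\ \hat q_t-r_t^q)$. If it is infeasible, set $p_t=0$.
> 3. Round $p_t$ to $X_t$, execute $X_t$, and update the lists.

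### 4.3 Regret and Violation Analysis

**Theorem 1.** *Let $C=4\Lambda+8$. Under Assumption 1, OLP satisfies*

$$V_1(T),\,V_2(T)\le CMc\,\ell^{\rho}\,T^{1-\rho},\tag{6}$$

$$R(T)\le CMc\,T(\ell/\tau)^\rho+2Mc\,\tau B.\tag{7}$$

*For a suitable $\tau$, computed from $B$,*

$$R(T)\le(C+4)Mc\,\big[\ell^\rho\,T^{1-\rho}+(\ell B)^\kappa\,T^{1-\kappa}\big].\tag{8}$$

The proof uses two lemmas. The first says that the radii cover the estimation errors. Let $d_t$ be the sum of those terms of (3) whose two slots both lie in the $G$-window containing $t$. Each term is counted for at most $\tau$ slots, so $\sum_t d_t\le\tau B$.

**Lemma 1.** *With probability at least $1-1/T$, in every slot and every coordinate,*

$$|\hat g_t-g_t|\le r_t^g+d_t,\qquad|\hat v_t-v_t|\le r_t^v,\qquad|\hat q_t-q_t|\le r_t^q.$$

*Proof.* See Appendix A.3. □

The second says that the radii of the executed tasks have a small sum.

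**Lemma 2.** *For an estimator with window length $w$ and any SCN $m$, every run satisfies*

$$\sum_t\langle r_t,X_t\rangle_m\le(2\Lambda+3)\,cT\epsilon_w.$$

*Proof.* See Appendix A.4. □

*Proof of Theorem 1.* On the event of Lemma 1, we have $\hat v_t+r_t^v\ge v_t$ and $\hat q_t-r_t^q\le q_t$. So $p_t^*$ is feasible for the program in Step 2, and $p_t$ is an optimal solution of that program. Feasibility of $p_t$ gives

$$\alpha-\langle v_t,p_t\rangle_m\le\langle\hat v_t+r_t^v-v_t,\,p_t\rangle_m\le2\langle r_t^v,p_t\rangle_m,$$

$$\langle q_t,p_t\rangle_m-\beta\le\langle q_t-\hat q_t+r_t^q,\,p_t\rangle_m\le2\langle r_t^q,p_t\rangle_m.$$

Every vector in $\mathcal P_t$ has total mass at most $Mc$, so optimality of $p_t$ gives

$$\begin{aligned}\langle g_t,p_t^*\rangle&\le\langle\hat g_t+r_t^g,p_t^*\rangle+Mc\,d_t\\&\le\langle\hat g_t+r_t^g,p_t\rangle+Mc\,d_t\\&\le\langle g_t,p_t\rangle+2\langle r_t^g,p_t\rangle+2Mc\,d_t.\end{aligned}$$

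Sum these inequalities and take expectations. The radii are nonnegative and are fixed before the rounding, so $\mathbb E\langle r_t,p_t\rangle_m=\mathbb E\langle r_t,X_t\rangle_m$. By Lemma 2, the radius terms contribute at most $(4\Lambda+6)McT\epsilon_w$, with $w=T$ for the violations and $w=\tau$ for the regret. The drift terms contribute at most $2Mc\tau B$ to the regret.

Outside the event of Lemma 1, each metric grows by at most $2Mc$ per slot. This adds at most $2Mc\le2McT\epsilon_w$ in expectation, which proves (6) and (7).

For (8), put $y=\ell B/T$. If $y=0$, take $\tau=T$. If $y>1$, then (8) follows from $R(T)\le McT$. Otherwise take $\tau=\min\{T,\lceil\ell y^{\kappa-1}\rceil\}$. Then

$$(\ell/\tau)^\rho\le(\ell/T)^\rho+y^\kappa\qquad\text{and}\qquad\tau B\le2Ty^\kappa,$$

so (7) gives (8). □

The proof bounds each slot separately. Hence (6) remains true with $[\cdot]_+$ inside the sums over $t$, where slack in one slot cannot offset a violation in another.

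## 5 PERFORMANCE EVALUATION

We evaluate OLP against the best performance that any algorithm can guarantee.

**Theorem 2.** *Fix $D,\sigma,T$ and an algorithm. Among instances with $M=c=L=1$ and $K_1=2$:*

1. *some stationary instance has $R(T)=V_1(T)\ge T^{1-\rho}/64$;*
2. *for each $B\in(0,T]$, some instance satisfying (3) has $R(T)\ge B^\kappa T^{1-\kappa}/128$.*

*Proof.* See Appendix A.5. □

**Result Analysis.** Table 1 collects the worst-case rates.

**Table 1. Worst-case rates, omitting constants and logarithms**

| Metric | Stated in [1] | LFSC (Prop. 2) | OLP (Thm. 1) | Lower bound (Thm. 2) |
|---|---|---|---|---|
| $R$, stationary | $T^{2/3-\sigma/D}$ | $T$ | $T^{1-\rho}$ | $T^{1-\rho}$ |
| $R$, drift $B\le T$ | $T^{2/3-\sigma/D}$ | $T$ | $T^{1-\rho}+B^\kappa T^{1-\kappa}$ | $T^{1-\rho}+B^\kappa T^{1-\kappa}$ |
| $\max(V_1,V_2)$ | $T^{5/6}$ | $T$ | $T^{1-\rho}$ | $T^{1-\rho}$ |

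The qualitative goal of [1] is sub-linear regret together with sub-linear violations. It can be guaranteed exactly when $B=o(T)$, up to the logarithm in (8).

Also, $1-\rho<5/6$ holds exactly when $D<4\sigma$. In that range OLP improves on the rate in (2), for arbitrary reward drift. For example, Lipschitz means with three context features give violations $\tilde O(T^{4/5})$. For $D>4\sigma$, no algorithm attains (2).

## 6 CONCLUSION

The main theorem of [1] fails both in its regret rate and for its algorithm. An optimistic linear program attains the optimal exponents for the same problem, and its analysis needs only two elementary lemmas.

Two limitations remain. The upper and lower bounds differ by logarithmic factors, so we do not settle whether violations $O(T^{5/6})$ are attainable at $D=4\sigma$. The regret bound (8) also needs a known drift bound $B$, although the violation bounds do not.

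## A APPENDIX

### A.1 Proof of Proposition 1

**Construction.** For an even integer $k$, split the grid $\{1/k,2/k,\dots,1\}^D$ into $k^D/2$ fixed pairs. In each pair, an independent fair coin marks one point *bad* and the other *good*. Let $S$ be the set of bad points, and put

$$\Delta=k^{-\sigma}/4,\qquad\psi(\phi)=\big[\Delta-\operatorname{dist}(\phi,S)^\sigma\big]_+.$$

Then $\psi=\Delta$ at bad points and $\psi=0$ at good points. Since $|x^\sigma-y^\sigma|\le|x-y|^\sigma$ for $x,y\ge0$, the function $\psi$ satisfies Assumption 1 with $L=1$.

**Regret.** Take $k=2\lceil T^{1/D}\rceil\le4T^{1/D}$. There are at least $T$ pairs, and $\Delta\ge T^{-\sigma/D}/16$. Set $U=1-\psi$, $V=Q=1$ and $\alpha=\beta=1$. In each slot, offer two tasks whose contexts form a pair not used before.

The oracle executes the good task and earns $1$. The current coin is independent of everything the algorithm has seen, so the algorithm executes the good task with probability at most $1/2$. Any other action loses at least $\Delta$. The regret averaged over the coins is therefore at least $T\Delta/2\ge T^{1-\sigma/D}/32$. Some fixed outcome of the coins gives at least this regret. □

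### A.2 Proof of Proposition 2

In every slot, offer two tasks with contexts $(0,\dots,0)$ and $(1,0,\dots,0)$. They lie in different cubes because $h_T\ge2$. In the first instance let $s(\phi)$ be the first coordinate of $\phi$, and in the second let it be one minus that coordinate. Set

$$U=1,\qquad V=1-s/2,\qquad Q=1+s,\qquad\alpha=\beta=1.$$

The derivatives of $G,V,Q$ in $s$ are at most $3/2$ in absolute value, so Assumption 1 holds with $L=2$.

The *good* task has $(G,V,Q)=(1,1,1)$, and the oracle executes it. The *bad* task has $(G,V,Q)=(1/4,1/2,2)$. A slot with mass $x$ on the bad task and $1-x$ on the good task contributes $3x/4$, $x/2$ and $x$ to the three metrics, respectively.

We now trace LFSC, using the algorithm numbers of [1].

- The weight cap in Line 6 of Alg. 2 is never active. Its threshold is the total weight times $(1-\gamma/h_T^D)/(1-\gamma)>1$.
- Line 16 of Alg. 2 therefore sets $\tilde p_i=(1-\gamma)w_i/(w_1+w_2)+\gamma/2$, where $w_1,w_2$ are the weights of the two cubes.
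- Alg. 4 executes exactly one task, one with the largest $\tilde p_i$.
- Line 10 of Alg. 3 strictly increases the executed task's weight, because its estimates are positive and the multipliers are nonnegative. The other task's estimates are zero, so its weight is unchanged.

The weights start equal, so the task executed in slot 1 is executed forever. That first choice precedes all feedback. In one of the two instances it is therefore the bad task with probability at least $1/2$.

On this event $x\ge1/2$ in every slot, whether the metrics are evaluated at $\tilde p$ or at the executed assignment. So the expected sum of $x$ over the slots is at least $T/4$. This gives $R\ge3T/16$, $V_1\ge T/8$ and $V_2\ge T/4$. □

### A.3 Proof of Lemma 1

We use Hoeffding's lemma: a mean-zero variable $\xi$ confined to an interval of length 1 satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/8}$ for all real $\lambda$.

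Fix a list and an integer $n\ge1$. Let $I_s$ indicate that slot $s$ supplies one of the first $n$ records of the list. Let $\xi_s$ be that record minus its mean if $I_s=1$, and $0$ otherwise.

Both $I_s$ and the recorded task are determined before the outcomes of slot $s$ are drawn. Given the past and $X_s$, the variable $\exp(\lambda\xi_s-\lambda^2I_s/8)$ thus has mean at most 1. Since $\sum_sI_s\le n$, it follows that

$$\mathbb E\exp\Big(\lambda\sum_s\xi_s\Big)\le e^{\lambda^2n/8}.$$

Put $u=\sqrt{\ell/(n+1)}$. Markov's inequality with $\lambda=\pm4u$ gives

$$\Pr\Big(\Big|\sum_s\xi_s\Big|>nu\Big)\le2e^{-2nu^2}\le2e^{-\ell}.$$

There are three estimators, $M$ SCNs and at most $T$ cubes per estimator. A list is no longer than its window, so there are at most $T$ choices of a window together with $n$. By a union bound, none of these deviations occurs with probability at least $1-6MT^2e^{-\ell}=1-1/T$.

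On that event, an estimate from $n\ge1$ records is within $\sqrt{\ell/(n+1)}$ of the average of the records' means. A cube has diameter $\sqrt D/h$. So each of those means is within $\Lambda h^{-\sigma}$ of the current task's mean, plus $d_t$ in the case of $G$. This gives the stated bounds. If $n=0$, the error is at most $1\le\sqrt\ell$. □

### A.4 Proof of Lemma 2

SCN $m$ executes at most $cT$ tasks. By (4), the first term of (5) contributes at most $2\Lambda cT\epsilon_w$.

For the second term, fix a list $f$ of SCN $m$. Number the $J_f$ executed tasks from its cube and window in time order. Suppose the list has $n$ records when the $j$-th task is selected. Then the first $j$ tasks occupy $n+1$ slots, so $j\le c(n+1)$. The contribution of this list is thus at most

$$\sum_{j=1}^{J_f}\sqrt{c\ell/j}\le2\sqrt{c\ell J_f}.$$

SCN $m$ has at most $\lceil T/w\rceil h^D\le2Th^D/w$ lists, and $\sum_fJ_f\le cT$. By the Cauchy–Schwarz inequality and (4),

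$$\sum_f2\sqrt{c\ell J_f}\le2\sqrt{c\ell\cdot\frac{2Th^D}{w}\cdot cT}\le3cT\epsilon_w.\qquad\square$$

### A.5 Proof of Theorem 2

**One epoch.** Fix an integer $N\ge1$. Use the construction of A.1 with $k=2\lceil N^{1/(2\sigma+D)}\rceil$, so that

$$N^{-\rho}/16\le\Delta\le N^{-\rho}/4.$$

Offer the pairs in turn, each for $\lceil k^{2\sigma}\rceil$ consecutive slots, and stop after $N$ slots. There are enough pairs because $k^{2\sigma+D}/2\ge N$. An executed task returns an independent Bernoulli variable $Y$ with mean $1/2-\psi(\phi)$.

Fix a slot, and condition on all coins except that of the current pair. Before this slot, the pair has been observed at most $k^{2\sigma}=1/(16\Delta^2)$ times. For Bernoulli laws,

$$\mathrm{KL}(a\|b)\le\frac{(a-b)^2}{b(1-b)}.$$

Both means lie in $[1/4,1/2]$. So each such observation contributes at most $16\Delta^2/3$ to the divergence between the histories under the two values of the coin, and other observations contribute nothing. By the chain rule, that divergence is at most $1/3$.

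Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, now gives $\mathrm{TV}<1/2$. The good task is therefore executed with probability at most $(1+\mathrm{TV})/2\le3/4$. Any other action loses at least $\Delta$ in the mean of $Y$. Averaged over the coins, each slot thus loses at least

$$\Delta/4\ge N^{-\rho}/64.\tag{9}$$

**Part 1.** Take $N=T$, $V=Y$, $U=Q=1$, $\alpha=1/2$ and $\beta=1$. Then $G=V$, and the oracle earns exactly $\alpha$ in each slot. The regret of a slot equals its service shortfall, and both are nonnegative. Hence $R(T)=V_1(T)$. By (9), some outcome of the coins makes this at least $T^{1-\rho}/64$.

**Part 2.** Take $U=Y$, $V=Q=1$, $\alpha=\beta=1$ and $N=\lceil(T/B)^{1-\kappa}\rceil$. Start a new epoch with fresh coins every $N$ slots. Since $(1-\kappa)(1+\rho)=1$, the drift is at most

$$(T/N)\Delta\le TN^{-1-\rho}\le B.$$

By (9) and $N\le2(T/B)^{1-\kappa}$, some outcome of the coins gives

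$$R(T)\ge TN^{-\rho}/64\ge B^\kappa T^{1-\kappa}/128.\qquad\square$$
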